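\documentclass[11pt]{article}
\usepackage{lmodern,fullpage,bm,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ab}{\bm{A}}
\newcommand{\Bb}{\bm{B}}
\newcommand{\Gb}{\bm{G}}
\newcommand{\Mb}{\bm{M}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\I}{\bm{I}}
\newcommand{\ab}{\bm{a}}
\newcommand{\eb}{\bm{e}}
\newcommand{\gb}{\bm{g}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\xb}{\bm{x}}
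\newcommand{\yb}{\bm{y}}
\newcommand{\zb}{\bm{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Optimal Stochastic Diagonal Estimation\\ from Matrix Quadratic Form Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating the diagonal of a $d\times d$ matrix $\Ab$ from values of $\ub^\top\Ab\ub$, with one set of queries serving all entries. Let $D$, $F$ and $R$ bound the norms of the diagonal, of the off-diagonal part, and of the $p$-th row of that part. We prove that for $D\ge 8\eps$, the non-adaptive sample complexity of estimating $\Ab_{p,p}$ within $\eps$ with probability $1-\delta$ is
\[
\Theta\left(\min\left\{d,\ \Big(\frac{D^2+R^2}{\eps^2}+\frac{F}{\eps}\Big)\log\frac1\delta\right\}\right).
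\]
Compared with the bound of Ye and Chang, the trace disappears and the term $F^2/\eps^2$ is replaced by its square root. No estimator using independent Gaussian queries can achieve this. A second round of queries removes the term $R^2/\eps^2$ as well, and the resulting bound is optimal among all adaptive algorithms up to one logarithmic factor.
\end{abstract}

\section{Introduction}

The diagonal of an implicitly given matrix is needed in electronic structure computations \citep{bekas} and in the construction of preconditioners. In zeroth-order optimization the matrix is a Hessian, and its products with vectors are expensive. A central difference of three function values, however, approximates the scalar $Q(\ub)=\ub^\top\Ab\ub$. It is therefore natural to ask how many values of $Q$ are needed to estimate the diagonal.

The oracle and the diagonal are unchanged when $\Ab$ is replaced by $(\Ab+\Ab^\top)/2$, so we take $\Ab\in\RR^{d\times d}$ to be symmetric without loss of generality. Let $\ab\in\RR^d$ be its diagonal and $\Bb$ its off-diagonal part. \citet{ye} average $Q(\ub)(u_p^2-1)/2$ over $N$ standard Gaussian vectors. Their Theorem~1 gives error at most $\eps$ in the $p$-th entry, with probability $1-\delta$, once $N\ge V/(4\delta\eps^2)$. In our notation,
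\begin{equation}\label{eq:V}
V=2\big(\tr(\Ab)+4a_p\big)^2+4\norm{\ab}^2+20a_p^2+32\norm{\Bb_{p,:}}^2+4\norm{\Bb}^2,
\end{equation}
where $\norm{\Bb}$ is the Frobenius norm. Their Theorem~3 uses medians to reach $N=\cO(V\eps^{-2}\log\frac1\delta)$.

The point of such a guarantee is that the queries do not depend on $p$, since a known entry can be read with the single query $\eb_p$. Also, $d$ queries give the entire diagonal. We are thus interested in one set of $N\ll d$ queries that serves every $p$. The term $\norm{\Bb}^2$ collects $d(d-1)$ entries and easily pushes the above bounds beyond $d$.

In this paper we split the coordinates at random into $m$ buckets and query each bucket separately. Another diagonal entry then disturbs the estimate of $a_p$ with probability $1/m$. An off-diagonal entry outside row and column $p$ does so only if both of its indices fall into the bucket of $p$, which has probability $1/m^2$. This leads to the sample complexity
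\begin{equation}\label{eq:new}
N=\cO\left(\Big(1+\frac{\norm{\ab}^2+\norm{\Bb_{p,:}}^2}{\eps^2}+\frac{\norm{\Bb}}{\eps}\Big)\log\frac3\delta\right).
\end{equation}
Most of our work goes into proving that each term of this bound is necessary.

\subsection{Literature Review}

Diagonal estimation from matrix-vector products was studied by \citet{bekas}, \citet{baston}, \citet{hallman} and \citet{dharangutte}, and \citet{amsel} prove a matching norm-wise lower bound. With a derivative oracle that includes matrix-vector products, \citet{liaw} obtain uniform error $\cO(\eps\norm{\Ab})$ from $\cO(\eps^{-1}\sqrt{\log(1/\eps)})$ calls and show this to be optimal. Each query in these works returns at least $d$ numbers, whereas ours returns one.

Quadratic form queries were studied for trace estimation by \citet{wimmer}, and bilinear queries for a range of problems by \citet{rashtchian}. For the diagonal, the closest work is \citet{ye}. \citet{qiu} reduce the variance of Gaussian Hessian estimators by subtracting a baseline. A complex Gaussian sketch, described by \citet[Section~2.1]{liaw} and attributed there to Gunn, has entrywise error $\cO(\norm{\Ab}\sqrt{\log(d/\delta)/N})$. This bound has no trace term, but its sample size is still quadratic in $\norm{\Bb}/\eps$. We know of no earlier bound for scalar queries that is subquadratic in this ratio.

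Several of our ingredients are known. Hashing with random signs is the CountSketch of \citet{charikar}, which already gives the term $\norm{\ab}^2/\eps^2$ for diagonal matrices. \citet{pagh} sketches matrices with products of two sign vectors, and querying the classes of a partition is the idea behind probing \citep{tang}. The idea of evaluating the least reliable entries exactly, used in our second round, appears in \citet{liaw}. Hiding a spike in Gaussian noise is standard in sparse recovery \citep{price}, and so is conditioning a Gaussian input on adaptive queries \citep{amsel}.

\subsection{Contributions}

\begin{enumerate}
\item We give a non-adaptive estimator that attains Eq.~\eqref{eq:new} (Theorem~\ref{thm:main}). Its error is unaffected by adding a multiple of the identity, and it tolerates a few arbitrarily large rows.
\item We prove a non-adaptive lower bound that matches up to an absolute constant in all parameters, including $d$ and $\delta$. We also show that Gaussian queries need quadratically many samples in $\norm{\Bb}/\eps$, however the answers are processed (Theorem~\ref{thm:opt}).
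\item We give a norm-wise bound in which, for nearly sparse diagonals, the factor $d$ of \citet[Theorem~2]{ye} becomes $\log d$ (Theorem~\ref{thm:norm}).
\item We show that two rounds remove the row term (Theorem~\ref{thm:two}), and that further rounds save at most a logarithmic factor (Theorem~\ref{thm:adlow}).
\end{enumerate}

\subsection{Notation and Preliminaries}

\paragraph{Notation} We write $[d]=\{1,\dots,d\}$ and $\eb_p$ for the $p$-th standard basis vector. The symbols $\norm{\cdot}$ and $\dotprod{\cdot,\cdot}$ are Euclidean for vectors and Frobenius for matrices. The $p$-th row of $\Mb$ is $\Mb_{p,:}$, and $\off(\Mb)$ is $\Mb$ with its diagonal set to zero. Logarithms are natural and all implied constants are absolute. For a set $H\subseteq[d]$ of indices to be disregarded, define
\[
D_H^2=\min_{c\in\RR}\sum_{i\notin H}(a_i-c)^2,\qquad
R_{H,p}^2=\sum_{j\notin H}\Bb_{p,j}^2,\qquad
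F_H^2=\sum_{i,j\notin H}\Bb_{i,j}^2 .
\]
These are at most $\norm{\ab}^2$, $\norm{\Bb_{p,:}}^2$ and $\norm{\Bb}^2$, respectively.

\paragraph{Query Model} An \emph{estimator} is a measurable randomized algorithm that evaluates $Q$ exactly at no more than $N$ real vectors and returns $\gb\in\RR^d$. It is not given an index $p$. It is \emph{non-adaptive} if it chooses all queries before seeing any answer. Given parameters $D,R,F$, we call a pair $(\Ab,p)$ \emph{admissible} if
\[
\norm{\ab}\le D,\qquad \norm{\Bb_{p,:}}\le R,\qquad \norm{\Bb}\le F .
\]
The estimator is \emph{$(\eps,\delta)$-accurate} if $\PP\{|g_p-a_p|>\eps\}\le\delta$ for every admissible pair. When $D\le\eps$ the output $\gb=\bm0$ is accurate, so our lower bounds assume $D\ge8\eps$.

\section{Hashed Diagonal Estimation Based on Quadratic Form Oracles}

\subsection{Algorithm Description}

A \emph{sketch with $m$ buckets} draws a map $h:[d]\to[m]$, sign vectors $\xb,\yb\in\{\pm1\}^d$ and an index $J\in[d]$, all uniformly and independently. Let $\xb^{(b)},\yb^{(b)}$ be $\xb,\yb$ with the entries outside $h^{-1}(b)$ set to zero. With $2m+1$ non-adaptive queries we obtain $a_J=Q(\eb_J)$ and, for every $b\in[m]$,
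\[
z_b=Q\Big(\frac{\xb^{(b)}+\yb^{(b)}}2\Big)-Q\Big(\frac{\xb^{(b)}-\yb^{(b)}}2\Big)-a_J\dotprod{\xb^{(b)},\yb^{(b)}}
=[\xb^{(b)}]^\top(\Ab-a_J\I)\,\yb^{(b)} .
\]
The sketch estimates each diagonal entry by
\begin{equation}\label{eq:Y}
Y_p=a_J+x_py_p\,z_{h(p)} .
\end{equation}
The next lemma shows that $Y_p$ falls on either side of $a_p$ with constant probability, whatever the size of $\Ab$.

\begin{lemma}\label{lem:sign}
For every $\Ab$ and $p$, we have $\EE[Y_p]=a_p$, $\PP\{Y_p\ge a_p\}\ge\frac14$ and $\PP\{Y_p\le a_p\}\ge\frac14$.
\end{lemma}
\begin{proof}
Let $K=\{i:h(i)=h(p)\}$. Separating the term $(p,p)$ of $z_{h(p)}$ gives
\begin{equation}\label{eq:err}
Y_p-a_p=x_py_p\sum_{\substack{i,j\in K\\ (i,j)\ne(p,p)}}(\Ab-a_J\I)_{i,j}\,x_iy_j .
\end{equation}
Condition on everything except $x_p$ and $y_p$. The right side has the form $c_1x_p+c_2y_p+c_3x_py_p$, so its four equally likely values sum to zero. In particular, one of them is nonnegative and one is nonpositive.
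\end{proof}

Thus two empirical quantiles of independent sketches will enclose $a_p$. Algorithm~\ref{alg:one} returns the interval between them.

\begin{algorithm}[ht]
\caption{Hashed Diagonal Estimation}\label{alg:one}
\begin{algorithmic}[1]
\STATE {\bf Input:} oracle $Q$, integer $k\ge1$, failure probability $\delta\in(0,1)$.
\STATE Set $m=64k$ and $T=8\lceil6\log(3/\delta)\rceil$.
\IF{$(2m+1)T\ge d$}
\STATE Query $\eb_1,\dots,\eb_d$ and set $\cI_p=\{a_p\}$ for all $p$.
\ELSE
\STATE Compute $Y_p^{(1)},\dots,Y_p^{(T)}$ for all $p$ from $T$ independent sketches with $m$ buckets.
\STATE Let $\cI_p$ be the closed interval from the $\frac T8$-th smallest to the $\frac T8$-th largest of these values.
\ENDIF
\STATE {\bf Output:} the intervals $\cI_p$ and the vector $\gb$ of their midpoints.
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity}

We begin with the element-wise guarantee. The algorithm does not need to know the set $H$ in the statement.

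\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:one} makes $N=\min\{d,(128k+1)T\}$ non-adaptive queries. For every $\Ab$, every $p\in[d]$ and every $H\subseteq[d]$ with $|H|\le k$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
a_p\in\cI_p\subseteq[a_p-\eta_{H,p},\,a_p+\eta_{H,p}],
\qquad\text{where}\quad
\eta_{H,p}^2=\frac{D_H^2+R_{H,p}^2}{k}+\frac{F_H^2}{k^2}.
\end{equation}
In particular, for a suitable $k$ we have $|g_p-a_p|\le\eps$ with probability at least $1-\delta$ and
\begin{equation}\label{eq:N}
N=\cO\left(\min\left\{d,\ \Big(1+|H|+\frac{D_H^2+R_{H,p}^2}{\eps^2}+\frac{F_H}{\eps}\Big)\log\frac3\delta\right\}\right).
\end{equation}
\end{theorem}

Taking $H=\emptyset$ gives Eq.~\eqref{eq:new}. Since $\norm{\Bb}/\eps\le1+\norm{\Bb}^2/\eps^2$, Eq.~\eqref{eq:V} shows that this is always $\cO((1+V/\eps^2)\log\frac3\delta)$. Hence, up to a constant, Theorem~\ref{thm:main} is at least as good as both element-wise bounds of \citet{ye} on every matrix. The next theorem shows that its rate is the best possible.

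\begin{theorem}\label{thm:opt}
Let $d\ge1$, $\eps>0$, $0<\delta\le\frac13$, $D\ge8\eps$ and $0\le R\le F$. The least number of queries of a non-adaptive $(\eps,\delta)$-accurate estimator is
\[
\Theta\left(\min\left\{d,\ \Big(\frac{D^2+R^2}{\eps^2}+\frac F\eps\Big)\log\frac1\delta\right\}\right).
\]
If moreover $R\ge F/\sqrt d$, then every $(\eps,\delta)$-accurate estimator whose queries are independent standard Gaussian vectors needs $\Omega\big(\min\{d,\ (D^2+F^2)\eps^{-2}\log\frac1\delta\}\big)$ queries.
\end{theorem}

The condition $R\ge F/\sqrt d$ only says that row $p$ is allowed to be of average size.

We turn to the norm-wise error. Let $\ab_{-s}$ be $\ab$ with its $s$ entries of largest magnitude set to zero.

\begin{theorem}\label{thm:norm}
Run Algorithm~\ref{alg:one} with parameters $k$ and $\delta/d$, and let $\hat g_p$ be the point of $\cI_p$ closest to zero. For every $\Ab$ and every integer $0\le s\le\min\{k,d\}$, with probability at least $1-\delta$,
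\[
\norm{\hat\gb-\ab}^2\le\Big(1+\frac sk\Big)\norm{\ab_{-s}}^2+\frac{\norm{\Bb}^2}{k}.
\]
\end{theorem}

Suppose that $\ab\ne\bm0$ and $\norm{\ab_{-s}}^2\le\eps\norm{\ab}^2/4$ for some $s\ge1$. Then $\norm{\hat\gb-\ab}^2\le\eps\norm{\ab}^2$ is reached with
\[
N=\cO\left(\Big(s+\frac{\norm{\Bb}^2}{\eps\norm{\ab}^2}\Big)\log\frac{3d}\delta\right).
\]
For the same target, Theorem~2 of \citet{ye} uses more than $\frac{d}{\eps\delta}(1+\norm{\Bb}^2/\norm{\ab}^2)$ queries. The ratio $\norm{\Bb}^2/(\eps\norm{\ab}^2)$ is also the order of the number of full matrix-vector products used by the classical estimator \citep{dharangutte}.

\subsection{Adaptive Version}

In the worst case a single row carries much of $\norm{\Bb}$, and Theorem~\ref{thm:opt} forces a quadratic cost. Only a few rows can be large, though, and the entries that they spoil have long intervals. Algorithm~\ref{alg:two} reads those entries in a second round.

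\begin{algorithm}[ht]
\caption{Two-Round Hashed Diagonal Estimation}\label{alg:two}
\begin{algorithmic}[1]
\STATE {\bf Input:} oracle $Q$, integer $k\ge1$, failure probability $\delta\in(0,1)$.
\STATE Obtain $\cI_1,\dots,\cI_d$ and $\gb$ from Algorithm~\ref{alg:one} with parameters $k$ and $\delta/d$.
\STATE For the $\min\{2k,d\}$ indices $p$ with the longest intervals, replace $g_p$ by $Q(\eb_p)$.
\STATE {\bf Output:} $\gb$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Algorithm~\ref{alg:two} makes $\cO(\min\{d,k\log\frac{3d}\delta\})$ queries. For every $\Ab$, with probability at least $1-\delta$,
\[
\norm{\gb-\ab}_\infty^2\le\min_{|H|\le k}\Big(\frac{D_H^2}{k}+\frac{2F_H^2}{k^2}\Big).
\]
In particular, if $\norm{\ab}\le D$ and $\norm{\Bb}\le F$, then $\cO\big((1+D^2/\eps^2+F/\eps)\log\frac{3d}\delta\big)$ queries estimate all entries within $\eps$ simultaneously.
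\end{theorem}

This is optimal up to the logarithmic factor, with any number of rounds and even for the weaker element-wise guarantee.

\begin{theorem}\label{thm:adlow}
Let $d\ge1$, $\eps>0$, $0<\delta\le\frac13$, $D\ge8\eps$ and $F/\sqrt d\le R\le F$. Every $(\eps,\delta)$-accurate estimator, adaptive or not, has
\[
N=\Omega\left(\min\left\{d,\ \frac{D^2}{\eps^2}\log\frac1\delta+\frac F\eps\sqrt{\log\frac1\delta}\right\}\right).
\]
\end{theorem}

\section{Sample Complexity Analysis}

We first bound the variance of one sketch. We then derive the upper bounds, and finally the lower bounds.

\subsection{Variance of Estimation}

\begin{lemma}\label{lem:var}
Fix $p\in[d]$ and $H\subseteq[d]$. Let $\cE$ be the event that $J\notin H$ and $h(i)\neq h(p)$ for all $i\in H\setminus\{p\}$. Then $\PP\{\cE^c\}\le|H|/d+|H|/m$ and
\[
\EE\big[(Y_p-a_p)^2\,\mathbf 1_{\cE}\big]\le\frac{2(D_H^2+R_{H,p}^2)}{m}+\frac{F_H^2}{m^2}.
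\]
\end{lemma}
\begin{proof}
The first claim is a union bound. The products $x_iy_j$ are orthonormal random variables. By Eq.~\eqref{eq:err}, the second moment of $Y_p-a_p$ given $h$ and $J$ is therefore
\[
\sum_{i\in K\setminus\{p\}}\Big((a_i-a_J)^2+2\Bb_{p,i}^2\Big)+\sum_{\substack{i,j\in K\setminus\{p\}\\ i\ne j}}\Bb_{i,j}^2 .
\]
On $\cE$, the indices $i,j,J$ in this expression all lie outside $H$. One index different from $p$ belongs to $K$ with probability $1/m$, and two distinct such indices both belong to $K$ with probability $1/m^2$. Hence
\[
\EE\big[(Y_p-a_p)^2\,\mathbf 1_{\cE}\big]\le\frac1{md}\sum_{i,j\notin H}(a_i-a_j)^2+\frac{2R_{H,p}^2}{m}+\frac{F_H^2}{m^2}.
\]
The double sum equals $2(d-|H|)D_H^2$, which completes the proof.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the algorithm reads the diagonal there is nothing to prove. Otherwise $d>m=64k$. Write $\eta=\eta_{H,p}$. Lemma~\ref{lem:var} gives $\PP\{\cE^c\}\le\frac1{32}$ and $\EE[(Y_p-a_p)^2\mathbf 1_\cE]\le\eta^2/32$. By Markov's inequality,
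\[
\PP\{|Y_p-a_p|>\eta\}\le\tfrac1{16}.
\]
If $\cI_p\not\subseteq[a_p-\eta,a_p+\eta]$, then at least $T/8$ sketches have $|Y_p^{(t)}-a_p|>\eta$. By Lemma~\ref{lem:tails}, this has probability at most $e^{-T/48}$.

If the left endpoint of $\cI_p$ exceeds $a_p$, then fewer than $T/8$ sketches have $Y_p^{(t)}\le a_p$. By Lemmas~\ref{lem:sign} and~\ref{lem:tails}, this has probability at most $e^{-T/32}$. The right endpoint is treated in the same way. So Eq.~\eqref{eq:main} fails with probability at most $3e^{-T/48}\le\delta$.

For Eq.~\eqref{eq:N}, take the least integer $k\ge\max\{1,\,|H|,\,2(D_H^2+R_{H,p}^2)/\eps^2,\,2F_H/\eps\}$. Then $\eta\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $H$ index the $s$ entries of $\ab$ of largest magnitude, so that $D_H\le\norm{\ab_{-s}}$. With probability at least $1-\delta$, Eq.~\eqref{eq:main} holds for all $p$. Since $a_p\in\cI_p$, the point $\hat g_p$ then lies between $0$ and $a_p$. Thus $|\hat g_p-a_p|\le\min\{|a_p|,\eta_{H,p}\}$. Using $s\le k$, we get
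\[
\norm{\hat\gb-\ab}^2\le\norm{\ab_{-s}}^2+\sum_{p\in H}\eta_{H,p}^2
\le\Big(1+\frac sk\Big)\norm{\ab_{-s}}^2+\frac1k\Big(\sum_{p\in H}R_{H,p}^2+F_H^2\Big).
\]
The last bracket is a sum of squares of distinct entries of $\Bb$, so it is at most $\norm{\Bb}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix a minimizing $H$ and put $\eta^2=D_H^2/k+2F_H^2/k^2$. With probability at least $1-\delta$, Eq.~\eqref{eq:main} holds for all $p$. Since $\sum_{p\notin H}R_{H,p}^2=F_H^2$, at most $k$ indices outside $H$ have $R_{H,p}^2>F_H^2/k$. Every other index outside $H$ has $\eta_{H,p}\le\eta$.

Consequently at most $2k$ intervals are longer than $2\eta$, and the second round reads all the corresponding entries exactly. Each entry that is not read lies in an interval of length at most $2\eta$, whose midpoint is $g_p$. The last claim follows with $H=\emptyset$ and $k=\lceil 1+2D^2/\eps^2+2F/\eps\rceil$.
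\end{proof}

\subsection{Lower Bounds}

Each term in the lower bounds has its own hard distribution. The following lemma, proved in Appendix~\ref{app:low}, collects the resulting inequalities.

\begin{lemma}\label{lem:low}
Let $D\ge8\eps$ and $0\le R\le F$. Consider an $(\eps,\delta)$-accurate estimator with $1\le N\le d/200$. In {\rm(b)--(e)}, assume also that $\delta\ge e^{-d}$ and that the denominator in the exponent is positive.
\begin{enumerate}
\item[\rm(a)] We always have $\delta\ge\frac1{28}\exp(-256N\eps^2/D^2)$.
\item[\rm(b)] If the estimator is non-adaptive, then $\delta\ge\frac1{16}\exp(-144N\eps^2/R^2)$.
\item[\rm(c)] If the estimator is non-adaptive, then $\delta\ge\frac1{16}\exp(-2320N\eps/F)$.
\item[\rm(d)] If $R\ge F/\sqrt d$ and the queries are independent standard Gaussian vectors, then $\delta\ge\frac1{16}\exp(-1728N\eps^2/F^2)$.
\item[\rm(e)] If $R\ge F/\sqrt d$, then $\delta\ge\frac1{32}\exp\big(-(132N\eps/F)^2\big)$.
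\end{enumerate}
\end{lemma}

Part (c) is the most delicate. Hiding a diagonal spike among independent Gaussian entries gives an exponent quadratic in $N\eps/F$, as in (e). To make the exponent linear we add rank-two noise and complete a product. This splits the spike into a shift of the two factors and a perturbation of one row. The shift is hard to detect because the vectors $\ub$ that are queried span at most $N$ dimensions. The row is hard to detect because the matrices $\ub\ub^\top$ also span at most $N$ dimensions.

\begin{proof}[Proof of Theorems~\ref{thm:opt} and~\ref{thm:adlow}]
The upper bound in Theorem~\ref{thm:opt} is Theorem~\ref{thm:main} with $H=\emptyset$ and $k=\lceil2(D^2+R^2)/\eps^2+2F/\eps\rceil$.

For the lower bounds we may assume $\delta\le e^{-10}$. Indeed, the entrywise median of a constant number of independent runs lowers any failure probability $\delta\le\frac13$ to $e^{-10}$. It also keeps the queries non-adaptive, or independent Gaussian, if they were so.

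Without queries, an estimator cannot be accurate for both $\bm0$ and $3\eps\,\eb_1\eb_1^\top$, so $N\ge1$. If $N>d/200$, all the claims hold. Otherwise put $\ell=\log\frac1\delta\ge10$ and note that $\log\frac1{32\delta}\ge\ell/2$. Lemma~\ref{lem:low}(a) gives
\[
N\ge\frac{D^2\ell}{512\eps^2}\ge\frac\ell8 .
\]
Hence $\ell\le8N\le d$, that is, $\delta\ge e^{-d}$. Under their respective hypotheses, parts (b)--(e) now give
\[
N\ge\frac{R^2\ell}{288\eps^2},\qquad N\ge\frac{F\ell}{4640\eps},\qquad N\ge\frac{F^2\ell}{3456\eps^2},\qquad N\ge\frac{F\sqrt{\ell/2}}{132\eps}.
\]
Averaging the bounds from (a), (b) and (c) proves the first claim of Theorem~\ref{thm:opt}. Parts (a) and (d) prove its second claim, and parts (a) and (e) prove Theorem~\ref{thm:adlow}.
\end{proof}

\section{Examples}

Let $\Ab=\lambda\I+\bm\Delta+\Bb$, where $\lambda$ is arbitrary, $\bm\Delta$ is diagonal with $\norm{\bm\Delta}\le1$, and all off-diagonal entries of $\Bb$ are $\pm d^{-1/2}$. Here $V\ge4(d-1)$, so for $\eps\le1$ the bounds of \citet{ye} are $\Omega(d/\eps^2)$ and give no saving over reading the diagonal. On the other hand $D_\emptyset\le1$, $R_{\emptyset,p}\le1$ and $F_\emptyset\le\sqrt d$. Theorem~\ref{thm:main} therefore needs only $\cO((\eps^{-2}+\sqrt d/\eps)\log\frac3\delta)$ queries.

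Our second example concerns Schatten norms. For the nuclear norm it shows a quadratic gap, up to a logarithmic factor, between one round and two.

\begin{corollary}\label{cor:schatten}
Let $1\le q\le2$ and $0<\eps\le\frac1{12}$. Consider achieving $\norm{\gb-\ab}_\infty\le\eps$ with probability $\frac23$ for every symmetric $\Ab$ whose eigenvalues satisfy $\sum_i|\lambda_i|^q\le1$.
\begin{enumerate}
\item[\rm(i)] In two rounds, $\cO(\min\{d,\eps^{-q}\log(2d)\})$ queries suffice. Every estimator needs $\Omega(\min\{d,\eps^{-q}\})$ queries.
\item[\rm(ii)] Non-adaptively, $\cO(\min\{d,\eps^{-2}\log(2d)\})$ queries suffice. Also $\Omega(\min\{d,\eps^{-2}\})$ are needed, even for positive semidefinite matrices of rank one.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Conclusion}

We have determined, up to an absolute constant, the non-adaptive sample complexity of element-wise diagonal estimation from quadratic forms. Its dependence on the off-diagonal Frobenius norm is linear in $F/\eps$, and a second round removes the dependence on the norm of the individual row. For adaptive estimators our upper and lower bounds differ by at most a factor $\cO(\log(3d/\delta))$, and we leave the exact logarithmic factor open.

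\appendix

\section{Some Useful Lemmas}

We write $\Gb\sim\cW(s)$ if $\Gb$ is a symmetric $d\times d$ matrix with zero diagonal and independent $\cN(0,s^2)$ entries above the diagonal. For symmetric $\Mb$ and $\Mb'$,
\begin{equation}\label{eq:cov}
\EE\big[\dotprod{\Gb,\Mb}\dotprod{\Gb,\Mb'}\big]=2s^2\dotprod{\off(\Mb),\off(\Mb')}.
\end{equation}
We use the chain rule and the data processing inequality for the Kullback--Leibler divergence, and the formula $\KL(\cN(\bm\mu,\bm\Sigma)\,\|\,\cN(\bm0,\bm\Sigma))=\frac12\bm\mu^\top\bm\Sigma^{-1}\bm\mu$.

\begin{lemma}\label{lem:tails}
A binomial variable $X$ with mean $\mu>0$ satisfies $\PP\{X\ge2\mu\}\le e^{-\mu/3}$ and $\PP\{X\le\mu/2\}\le e^{-\mu/8}$. Moreover, consider at most $d+2$ vectors $\zb_i\sim\cN(\bm0,s_i^2\I)$, each of dimension at most $d$ and not necessarily independent. With probability at least $1-e^{-d}$, they all satisfy $\norm{\zb_i}\le4s_i\sqrt d$.
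\end{lemma}
\begin{proof}
The first statement is the multiplicative Chernoff bound. For the second, $\EE\exp(\norm{\zb_i}^2/(4s_i^2))\le2^{d/2}$. So each vector fails with probability at most $2^{d/2}e^{-4d}\le e^{-3d}$, and $d+2\le e^{2d}$.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $\zb\sim\cN(\bm0,s^2\I)$ in a Euclidean space. Suppose each $\vb_j$ is a function of an independent seed and of $\dotprod{\zb,\vb_i}$ for $i<j$. Let $\bm\Pi$ be the orthogonal projector onto the span of $\vb_1,\dots,\vb_t$. Given the seed and the $t$ inner products, $\bm\Pi\zb$ is determined and $(\I-\bm\Pi)\zb\sim\cN(\bm0,s^2(\I-\bm\Pi))$.
\end{lemma}
\begin{proof}
We use induction on $t$. Given the past, $\vb_{t+1}$ is fixed. The next inner product reveals exactly the component of $(\I-\bm\Pi)\zb$ along $(\I-\bm\Pi)\vb_{t+1}$, and the remaining components are independent of that one.
\end{proof}

\begin{lemma}\label{lem:test}
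Consider an $(\eps,\delta)$-accurate estimator and two random pairs $(\Ab^0,p)$ and $(\Ab^1,p)$, independent of its seed. Assume each pair is admissible with probability at least $1-\delta$, and that $\Ab^0_{p,p}$ and $\Ab^1_{p,p}$ are constants more than $2\eps$ apart. Let $\omega$ consist of the seed, $p$, and possibly further random data common to both cases. Let $\mu_i^\omega$ be the law of the answers on $\Ab^i$ given $\omega$. If $\KL(\mu_1^\omega\|\mu_0^\omega)\le\kappa$ with probability at least $\frac12$, then $\delta\ge e^{-\kappa}/16$.
\end{lemma}
\begin{proof}
Guess the $i$ for which $\Ab^i_{p,p}$ is closest to $g_p$. Each of the two error probabilities is at most $2\delta$. By the Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov}, the errors of any test between $\mu_0^\omega$ and $\mu_1^\omega$ sum to at least $\frac12\exp(-\KL(\mu_1^\omega\|\mu_0^\omega))$. Averaging over $\omega$ gives $4\delta\ge e^{-\kappa}/4$.
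\end{proof}

\begin{lemma}\label{lem:proj}
Let $\Pb$ be the orthogonal projector onto a subspace $\cV\subseteq\RR^n$, and suppose $\tau=\Pb_{p,p}\le\frac12$. Then there is $\bm\alpha\in\RR^n$ with $\alpha_p=0$, $\norm{\bm\alpha}^2\le2\tau$ and $\dotprod{\ub,\bm\alpha}=u_p$ for all $\ub\in\cV$.
\end{lemma}
\begin{proof}
Take $\bm\alpha=(\Pb\eb_p-\tau\eb_p)/(1-\tau)$, whose squared norm is $\tau/(1-\tau)$.
\end{proof}

The last lemma is a matrix counterpart of Lemma~\ref{lem:proj}. Call $p$ \emph{$\gamma$-hidden} in a subspace $\cV\subseteq\RR^d$ if $|\Mb_{p,p}|\le\gamma\norm{\off(\Mb)}$ for every symmetric $\Mb$ with range in $\cV$. This property passes to subspaces of $\cV$.

\begin{lemma}\label{lem:hidden}
If $\dim\cV\le N$ and $1\le N\le d/8$, then at least $d/2$ indices are $(11N/d)$-hidden in $\cV$.
\end{lemma}
\begin{proof}
Let $\Pb$ be the orthogonal projector onto $\cV$, and define
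\[
\tau_p=\Pb_{p,p},\qquad \rho_p=\sum_{q\ne p,\ \tau_q<1}\frac{\Pb_{p,q}^2}{1-\tau_q}.
\]
From $\Pb^2=\Pb$ we have $\sum_{p\ne q}\Pb_{p,q}^2=\tau_q(1-\tau_q)$ for each $q$. Hence $\sum_p\rho_p\le\sum_q\tau_q\le N$, and $\Pb_{p,q}=0$ whenever $p\ne q$ and $\tau_q=1$. Put $t=4N/d\le\frac12$. At least $d/2$ indices $p$ have both $\tau_p\le t$ and $\rho_p\le t$. Fix one of them.

Let $\Mb$ be symmetric with range in $\cV$, so that $\Mb=\Mb\Pb=\Pb\Mb\Pb$. Put $\bm E=\off(\Mb)$. For every $q$ we have $(1-\tau_q)\Mb_{q,q}=\sum_{j\ne q}\bm E_{q,j}\Pb_{j,q}$. When $\tau_q<1$, the Cauchy--Schwarz inequality gives
\[
|\Mb_{q,q}|\le\norm{\bm E_{q,:}}/\sqrt{1-\tau_q}.
\]
With $\wb=\Pb\eb_p$, which has $\norm{\wb}^2=\tau_p$, we can write
\[
\Mb_{p,p}=\wb^\top\Mb\wb=\tau_p^2\,\Mb_{p,p}+\wb^\top\bm E\wb+\sum_{q\ne p,\ \tau_q<1}\Pb_{p,q}^2\Mb_{q,q}.
\]
The middle term is at most $\tau_p\norm{\bm E}$ in magnitude. By Cauchy--Schwarz and $\Pb_{p,q}^2\le\tau_p$, the magnitude of the last sum is at most
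\[
\Big(\sum_{q\ne p,\ \tau_q<1}\frac{\Pb_{p,q}^4}{1-\tau_q}\Big)^{1/2}\norm{\bm E}\le\sqrt{\tau_p\rho_p}\,\norm{\bm E}.
\]
Therefore $|\Mb_{p,p}|\le\frac{2t}{1-t^2}\norm{\bm E}\le\frac{11N}d\norm{\bm E}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}

We denote the queries by $\ub_1,\dots,\ub_N$, padding the list if necessary. All random inputs below are independent of the seed of the estimator.

\subsection{The Diagonal Term: Part (a)}

Let $n=4N\le d$ and $s=D/(4\sqrt n)\le D/8$. Let $\Ab$ be diagonal, with its first $n$ entries given by $\ab\sim\cN(\bm0,s^2\I_n)$ and the rest zero. Draw $p$ uniformly from $[n]$, independently. Every answer is a linear functional of $\ab$. Let $\bm\Pi$ be the projector of Lemma~\ref{lem:cond} at the end of the run.

Since $\tr(\bm\Pi)\le n/4$, we have $\bm\Pi_{p,p}\le\frac12$ with probability at least $\frac12$. On this event put
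\[
\wb=\frac{(\I-\bm\Pi)\eb_p}{\norm{(\I-\bm\Pi)\eb_p}},\qquad \xi=\dotprod{\ab,\wb},\qquad \ab'=\ab-\xi\wb .
\]
Then $w_p\ge1/\sqrt2$ and $\norm{\ab'}\le\norm{\ab}$. Markov's inequality gives $\PP\{\norm{\ab}>D/2\}\le\frac14$. So with probability at least $\frac14$, both $\bm\Pi_{p,p}\le\frac12$ and $\norm{\ab'}\le D/2$ hold.

Condition on the seed, the answers, $p$ and $\ab'$, within this event. Then $g_p-a'_p$ is fixed, and $\xi\sim\cN(0,s^2)$ by Lemma~\ref{lem:cond}. Suppose that $2\eps\le|\xi|\le2\eps+s$ and $\xi(g_p-a'_p)\le0$. Then $|\xi|\le D/2$, so the pair is admissible, while $|g_p-a_p|\ge|\xi|w_p>\eps$. Consequently
\[
\delta\ge\frac14\cdot\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(2\eps/s+1)^2}2\Big)
\ge\frac{e^{-4\eps^2/s^2}}{4e\sqrt{2\pi}}\ge\frac1{28}\exp\Big(-\frac{256N\eps^2}{D^2}\Big).
\]

\subsection{The Row Term: Part (b)}\label{app:row}

Draw $p$ uniformly from $[d]$. Let $\zb$ have $z_p=0$ and independent $\cN(0,s^2)$ entries elsewhere, and put $\vb=\theta\eb_p+\zb$. Let $\omega$ consist of the seed and $p$.

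The projector onto the span of the queries has trace at most $N$. So with probability at least $\frac12$, its $p$-th diagonal entry is at most $2N/d$. In that case Lemma~\ref{lem:proj} gives $\bm\alpha$ with $\alpha_p=0$, $\norm{\bm\alpha}^2\le4N/d$ and $\dotprod{\ub_t,\vb}=\dotprod{\ub_t,\zb+\theta\bm\alpha}$ for all $t$. By data processing, the laws of $(\dotprod{\ub_t,\vb})_{t\le N}$ given $\omega$, for two values $\theta_0$ and $\theta_1$ of $\theta$, have divergence at most
\begin{equation}\label{eq:rowKL}
\frac{(\theta_1-\theta_0)^2\norm{\bm\alpha}^2}{2s^2}\le\frac{2N(\theta_1-\theta_0)^2}{ds^2}.
\end{equation}

Now take $\Ab=\eb_p\vb^\top+\vb\eb_p^\top$, $\theta\in\{0,3\eps/2\}$ and $s^2=R^2/(32d)$. Then $a_p\in\{0,3\eps\}$ and the other diagonal entries vanish. By Lemma~\ref{lem:tails}, $\norm{\zb}\le R/\sqrt2$ with probability at least $1-e^{-d}$. In that case $\norm{\Bb}\le R\le F$ and the pair is admissible. The answers are $2(\ub_t)_p\dotprod{\ub_t,\vb}$. So Lemma~\ref{lem:test} applies with $\kappa=144N\eps^2/R^2$.

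\subsection{The Off-Diagonal Term: Part (c)}

\paragraph{The Input} Let $n=\lfloor(d-1)/2\rfloor$, so that $n+1\ge d/2$. Choose uniformly at random an index $p$ and disjoint sets $L_1,L_2\subseteq[d]\setminus\{p\}$ of size $n$. Put
\[
\sigma^2=\frac F{48d},\qquad s=\frac F{8d}.
\]
Let $\xb$ and $\yb$ have independent $\cN(0,\sigma^2)$ entries on $L_1$ and $L_2$, respectively, and zeros elsewhere. Let $\Gb$ be an independent $\cW(s)$ matrix with row and column $p$ set to zero. Define
\[
\Ab=2\theta^2\eb_p\eb_p^\top+\xb\yb^\top+\yb\xb^\top+\Gb,\qquad \theta\in\big\{0,\sqrt{3\eps/2}\big\}.
\]
The diagonal is $\bm0$ or $3\eps\,\eb_p$, and $\Bb_{p,:}=\bm0$. Apply Lemma~\ref{lem:tails} to $\xb$, $\yb$ and the rows of $\Gb$. With probability at least $1-e^{-d}$,
\[
\norm{\Bb}\le\sqrt2\norm{\xb}\norm{\yb}+\norm{\Gb}\le16\sqrt2\,\sigma^2d+4sd\le F,
\]
and then the pair is admissible.

\paragraph{Geometry of the Queries} Let $\omega$ consist of the seed and $(p,L_1,L_2)$. Let $\Mb^1,\dots,\Mb^r$ be an orthonormal basis, determined by the seed, of the span of the matrices $\off(\ub_t\ub_t^\top)$. Put $\zeta_q=\sum_{i\le r}\norm{\Mb^i_{q,:}}^2$. Since $\sum_q\zeta_q=r\le N$, we have $\zeta_p\le4N/d$ with probability at least $\frac34$.

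Next, restrict the queries to the coordinates in $L_1\cup\{p\}$. Let $\tau$ be the $p$-th diagonal entry of the projector onto the span of these restrictions. Given the seed and the set $L_1\cup\{p\}$, the index $p$ is uniform in that set. Hence $\EE[\tau]\le N/(n+1)\le2N/d$, and $\tau\le16N/d\le\frac12$ with probability at least $\frac78$. The same holds for $L_2$.

By Lemma~\ref{lem:proj} and a union bound, with probability at least $\frac12$ over $\omega$ there are vectors $\bm\alpha$ and $\bm\beta$, supported on $L_1$ and $L_2$, such that
\begin{equation}\label{eq:good}
\dotprod{\ub_t,\bm\alpha}=\dotprod{\ub_t,\bm\beta}=(\ub_t)_p\ \text{ for all }t,\qquad
\norm{\bm\alpha}^2,\norm{\bm\beta}^2\le\frac{32N}d,\qquad \zeta_p\le\frac{4N}d .
\end{equation}
Fix such an $\omega$.

\paragraph{Completing the Product} With $\zb=\xb+\yb$, we have
\[
\Ab=(\xb+\theta\eb_p)(\yb+\theta\eb_p)^\top+(\yb+\theta\eb_p)(\xb+\theta\eb_p)^\top+\Gb',
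\qquad \Gb'=\Gb-\theta(\eb_p\zb^\top+\zb\eb_p^\top).
\]
The matrix $\Gb'$ has zero diagonal because $z_p=0$. Define
\[
\xb'=\xb+\theta\bm\alpha,\qquad \yb'=\yb+\theta\bm\beta,\qquad
w_i=\dotprod{\Gb',\Mb^i}=\dotprod{\Gb,\Mb^i}-2\theta\,\Mb^i_{p,:}\zb .
\]
By Eq.~\eqref{eq:good},
\[
Q(\ub_t)=2\dotprod{\ub_t,\xb'}\dotprod{\ub_t,\yb'}+\sum_{i\le r}w_i\dotprod{\Mb^i,\off(\ub_t\ub_t^\top)}.
\]
Thus the answers are a function of $(\xb',\yb',\wb)$ that does not involve $\theta$. It suffices to bound the divergence of the law of this triple for $\theta=\sqrt{3\eps/2}$ from its law for $\theta=0$.

\paragraph{The Divergence} By Eq.~\eqref{eq:cov}, with row and column $p$ removed, the vector $(\dotprod{\Gb,\Mb^i})_{i\le r}$ has covariance $2s^2(\I-2\bm C)$. Here $\bm C$ is the Gram matrix of the rows $\Mb^i_{p,:}$. Since $\tr(\bm C)=\zeta_p\le\frac14$, this covariance is at least $s^2\I$.

Given $(\xb',\yb')$, the vector $\wb$ is Gaussian with this covariance for both values of $\theta$. Its mean is $(-2\theta\Mb^i_{p,:}\zb)_{i\le r}$, which vanishes for $\theta=0$. As $\zb$ is centered with covariance at most $\sigma^2\I$, the expected squared norm of the mean is at most $4\theta^2\sigma^2\zeta_p$. By the chain rule, the divergence is at most
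\[
\frac{\theta^2(\norm{\bm\alpha}^2+\norm{\bm\beta}^2)}{2\sigma^2}+\frac{2\theta^2\sigma^2\zeta_p}{s^2}
\le\frac{2304N\eps}F+\frac{16N\eps}F=\frac{2320N\eps}F .
\]
Lemma~\ref{lem:test} now proves (c).

\subsection{Gaussian Queries: Part (d)}

For parts (d) and (e) we use
\begin{equation}\label{eq:spike}
\Ab=\theta\,\eb_p\eb_p^\top+\Gb,\qquad\theta\in\{0,3\eps\},\qquad\Gb\sim\cW(s),\qquad s=\frac F{4d}.
\end{equation}
By Lemma~\ref{lem:tails}, with probability at least $1-e^{-d}$ every row of $\Gb$ has norm at most $F/\sqrt d\le R$. The pair is then admissible.

Take $p=1$, and let $\omega$ be the seed, which includes the queries. Given $\omega$, the answers are Gaussian with mean $(\theta(\ub_t)_1^2)_{t\le N}$ and covariance $2s^2\bm\Gamma$, where
\[
\bm\Gamma_{t,t'}=\sum_{i\ne j}(\ub_t)_i(\ub_t)_j(\ub_{t'})_i(\ub_{t'})_j .
\]
Put $\nu=d(d-1)$. For $t\ne t'$, this entry has mean zero and variance $2\nu$. With $\xi_i=(\ub_t)_i^2-1$, a diagonal entry equals $\nu+2(d-1)\sum_i\xi_i+\sum_{i\ne j}\xi_i\xi_j$. It has mean $\nu$ and variance $8d(d-1)^2+8\nu=8d\nu$. Since $1\le N\le d/200$,
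\[
\EE\norm{\bm\Gamma/\nu-\I}^2=\frac{8dN+2N(N-1)}\nu\le\frac{10N}{d-1}\le\frac1{16}.
\]
Hence $\bm\Gamma\succeq\frac\nu2\I\succeq\frac{d^2}4\I$ with probability at least $\frac34$. Also $\sum_t(\ub_t)_1^4\le12N$ with probability at least $\frac34$. When both events hold, the divergence is at most $9\eps^2\cdot12N/(s^2d^2)=1728N\eps^2/F^2$. Lemma~\ref{lem:test} proves (d).

\subsection{Adaptive Queries: Part (e)}

We may assume $\delta\le\frac18$. Use the input in Eq.~\eqref{eq:spike}. Put $\gamma=11N/d$ and $\cV_t=\mathrm{span}(\ub_1,\dots,\ub_t)$. For $\theta=0$ the run does not depend on $p$. By Lemma~\ref{lem:hidden} and averaging, we can fix $p$ that is $\gamma$-hidden in $\cV_N$ with probability at least $\frac12$ when $\theta=0$.

Modify the estimator so that it aborts just before making a query $\ub_t$ for which $p$ is not $\gamma$-hidden in $\cV_t$. Let $\mu_0$ and $\mu_1$ be the joint laws of the seed and the answers of the modified estimator, for $\theta=0$ and $\theta=3\eps$. Let $\cE$ be the event that it does not abort and returns $g_p\le3\eps/2$. Accuracy and admissibility give $\mu_0(\cE)\ge\frac12-2\delta\ge\frac14$ and $\mu_1(\cE)\le2\delta$. By data processing,
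\begin{equation}\label{eq:KLlow}
\KL(\mu_0\|\mu_1)\ge\mu_0(\cE)\log\frac1{\mu_1(\cE)}-\log2\ge\frac14\log\frac1{32\delta}.
\end{equation}

We now bound this divergence from above. For each query that is made, subtract from $\ub_t\ub_t^\top$ a linear combination of the earlier matrices $\ub_j\ub_j^\top$, so that the result $\Mb^t$ has $\off(\Mb^t)$ orthogonal to every earlier $\off(\ub_j\ub_j^\top)$. The matrix $\Mb^t$ is symmetric, has range in $\cV_t$, and is determined by the past. Given the past, the new answer is equivalent to
\[
\dotprod{\Ab,\Mb^t}=\theta\,\Mb^t_{p,p}+\dotprod{\Gb,\off(\Mb^t)}.
\]
If $\off(\Mb^t)=\bm0$, then $\Mb^t_{p,p}=0$ because $p$ is $\gamma$-hidden. Such a step contributes no divergence, and we omit it. Otherwise rescale so that $\norm{\off(\Mb^t)}=1$, and put $b_t=\Mb^t_{p,p}$. By Lemma~\ref{lem:cond} and Eq.~\eqref{eq:cov}, the law of $\dotprod{\Ab,\Mb^t}$ given the past is $\cN(\theta b_t,2s^2)$. The chain rule yields
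\[
\KL(\mu_0\|\mu_1)=\frac{9\eps^2}{4s^2}\,\EE_{\mu_0}\Big[\sum_tb_t^2\Big].
\]
The matrix $\Mb=\sum_tb_t\Mb^t$ satisfies $\Mb_{p,p}=\norm{\off(\Mb)}^2=\sum_tb_t^2$. Its range lies in the span of the queries made, in which $p$ is $\gamma$-hidden. Hence $\sum_tb_t^2\le\gamma^2$ on every run, and
\[
\KL(\mu_0\|\mu_1)\le\frac{9\eps^2\gamma^2}{4s^2}=\Big(\frac{66N\eps}F\Big)^2 .
\]
Together with Eq.~\eqref{eq:KLlow}, this proves (e) and completes the proof of Lemma~\ref{lem:low}.\qed

\section{Proof of Corollary~\ref{cor:schatten}}\label{app:cor}

\begin{proof}
The diagonal of a symmetric matrix is the image of its eigenvalues under a doubly stochastic matrix, so $\norm{\ab}_q\le1$. Also $\norm{\Ab}\le1$ because $q\le2$.

(i) Take $k=\lceil(2/\eps)^q\rceil$, and let $H$ index the $\min\{k,d\}$ entries of $\ab$ of largest magnitude. The other entries are at most $k^{-1/q}$ in magnitude, so $D_H^2\le k^{-(2-q)/q}\norm{\ab}_q^q\le k^{1-2/q}$. Theorem~\ref{thm:two} with $\delta=\frac13$ gives squared error at most $k^{-2/q}+2k^{-2}\le3k^{-2/q}\le\eps^2$.

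For the lower bound, put $n=\min\{d,\lfloor(8\eps)^{-q}\rfloor\}\ge1$ and $D=n^{1/2-1/q}\ge8\eps\sqrt n$. By H\"older's inequality, every diagonal $n\times n$ matrix with $\norm{\ab}\le D$ belongs to the class after padding with zeros. Theorem~\ref{thm:adlow} in dimension $n$, with $R=F=0$, gives $N=\Omega(n)$.

(ii) The upper bound is Theorem~\ref{thm:main} with $H=\emptyset$, $k=\cO(\eps^{-2})$ and $\delta=1/(3d)$. For the lower bound, repetition again lets us assume failure probability $e^{-10}$ in each entry, and we may assume $1\le N\le d/200$. Take $\vb$ as in Appendix~\ref{app:row}, with $\theta\in\{\frac12,\frac12+3\eps\}$ and $s^2=1/(64d)$, and let $\Ab=\vb\vb^\top$.

By Lemma~\ref{lem:tails}, $\tr(\Ab)\le\frac9{16}+\frac14<1$ with probability at least $1-e^{-d}$. The two values of $a_p=\theta^2$ differ by more than $2\eps$. The answers are $\dotprod{\ub_t,\vb}^2$, so Eq.~\eqref{eq:rowKL} bounds the divergence by $1152N\eps^2$ with probability at least $\frac12$. The proof of Lemma~\ref{lem:test} applies with membership in the present class in place of admissibility. It gives $e^{-10}\ge\frac1{16}e^{-1152N\eps^2}$, and hence $N=\Omega(\eps^{-2})$.
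\end{proof}

\end{document}
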